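\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\bp}{bp}
\DeclareMathOperator{\rank}{rank}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ind}{\mathbf{1}}

\title{Ramsey Graphs and Alon-Saks-Seymour}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $N$-vertex graph is $C$-Ramsey if all its cliques and independent sets have fewer than $C\log N$ vertices. We show that the smallest biclique partition number of such a graph is $N^{\Theta(1/\log C)}$, for all $C$ between an absolute constant and $2^{\sqrt{\log N}}$. Thus a graph can match the random graph in clique number, independence number and chromatic number, up to constant factors, and still be an edge-disjoint union of $N^{\varepsilon}$ bicliques. At the other end of the range, we recover Pabbaraju's optimal refutation of the Alon-Saks-Seymour conjecture from an explicit graph and with a new proof. The main ingredient is a gadget whose outputs remain hard to bias even when the players' common input distribution has lost as much entropy as they communicate, up to a constant factor. We also obtain Ramsey graphs of real rank $N^\varepsilon$, improving the exponent of about $2/3$ that Beniamini, Linial and Shraibman achieved for logarithmic independence number.
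\end{abstract}

\section{Introduction}

We first recall the two notions that this paper connects. Logarithms are in base 2.

\paragraph{Biclique Partitions.} The biclique partition number $\bp(G)$ is the least number of complete bipartite graphs whose edge sets partition $E(G)$. Graham and Pollak \cite{GP} proved that $\bp(K_N)=N-1$. Alon, Saks and Seymour conjectured the generalization $\chi(G)\le \bp(G)+1$. Huang and Sudakov \cite{HS} found a counterexample, and G\"o\"os \cite{Goos} and Balodis et al.\ \cite{BBGJK} made the gap superpolynomial and then nearly optimal. Finally, Pabbaraju \cite{Pab} constructed graphs with
\begin{equation}\label{eq:pab}
 \bp(G)\le 2^{O(n)},\qquad \chi(G)\ge 2^{\Omega(n^2)},\qquad |V(G)|=2^{\Theta(n^2)},
\end{equation}
which meet the upper bound $\chi(G)\le 2^{O(\log^2\bp(G))}$ of \cite{MV,Fox}.

As Pabbaraju points out, the chromatic number in \eqref{eq:pab} is a fixed power of the number of vertices. The underlying reason is that the proof bounds independent sets. Cliques are small as well, since $\omega(G)\le\bp(G)+1$ by the Graham-Pollak theorem. So an optimal counterexample already has weak Ramsey properties, and we ask whether it can have strong ones.

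\paragraph{Ramsey Graphs.} An $N$-vertex graph $G$ is \emph{$C$-Ramsey} if $\alpha(G),\omega(G)<C\log N$. For constant $C$, such graphs are known to imitate random graphs in their edge density \cite{ESz}, their induced subgraphs \cite{PR} and their edge statistics \cite{KSSS}. The random graph has $\bp(G)=(1-o(1))N$ \cite{CP}, and the Alon-Saks-Seymour conjecture would have given $\bp(G)=\Omega(N/\log N)$ for every $C$-Ramsey graph.

\paragraph{Puzzle.} How small can the biclique partition number of an $N$-vertex $C$-Ramsey graph be?

\medskip
We have not found this question in the literature, and for constant $C$ we know of no earlier example with $\bp(G)\le N^{1-\Omega(1)}$. The closest works concern two relaxations of $\bp$. Johnson and Markstr\"om \cite{JM} study Ramsey numbers of graphs with a small biclique \emph{cover}, mainly for fixed clique number. Beniamini, Linial and Shraibman \cite{BLS} study the real \emph{rank}; see Section~\ref{sec:rank}.

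\subsection{Optimal Solution to the Puzzle}

Our main result determines the exponent up to an absolute constant factor.

\begin{theorem}[Biclique Partitions of Ramsey Graphs]\label{thm:main}
Let $2^{90}\le C\le 2^{\sqrt{\log N}}$.
\begin{enumerate}
\item[(a)] There is an $N$-vertex $C$-Ramsey graph $G$ with $\bp(G)\le N^{O(1/\log C)}$.
\item[(b)] Every $N$-vertex $C$-Ramsey graph $G$ has $\bp(G)\ge N^{1/(6\log C)}$. This many bicliques are needed even to cover its edges.
\end{enumerate}
\end{theorem}

In other words, the Ramsey constant needed for a partition into $N^\varepsilon$ bicliques is $2^{\Theta(1/\varepsilon)}$, and allowing the bicliques to overlap does not change this. We have not optimized any constants.

Part (b) is a short halving argument. Part (a) comes from sampling the vertices of the following graph. The \emph{density} of a vertex set $X$ in a graph is the number of ordered adjacent pairs in $X$, divided by $|X|^2$.

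\begin{theorem}[Robustly Dense Graphs]\label{thm:robust}
For every odd $n\ge3$ and every integer $\ell\ge6$, there is an explicit graph $H$ on a vertex set $V$, with $|V|\ge 2^{8\ell n^2}$ and $\bp(H)\le 2^{42\ell n}$, that has the following property. Every $X\subseteq V$ with
\[
 |X|\ge 2^{-\ell n^2/7}\,|V|
\]
has density at least $2^{-27n}$ both in $H$ and in the complement of $H$.
\end{theorem}

The point is that the density bound does not depend on $\ell$. For constant $C$, we keep $n$ fixed and let $\ell$ grow.

\subsection{Application: Alon-Saks-Seymour and Clique versus Independent Set}

Since $\chi(G)\ge N/\alpha(G)$, Theorem~\ref{thm:main} gives graphs with
\[
 \bp(G)\le N^{\varepsilon},\qquad \chi(G)\ge 2^{-O(1/\varepsilon)}\cdot\frac{N}{\log N}.
\]
For $C=2^{\sqrt{\log N}}$, it gives $\bp(G)\le 2^{O(\sqrt{\log N})}$ and $\chi(G)\ge N^{1-o(1)}$. So \eqref{eq:pab} is one endpoint of our trade-off. Theorem~\ref{thm:robust} with $\ell=6$ also yields $\chi(H)\ge 2^{\Omega(\log^2\bp(H))}$ directly, for a graph defined without random choices. Our proofs use no result from \cite{Pab}, although the construction is modeled on it.

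Next, consider the Clique versus Independent Set problem \cite{Yan}. A vertex set \emph{separates} a clique $Q$ from an independent set $I$ if it contains $Q$ and avoids $I$. A fooling set is a list of disjoint pairs $(Q,I)$, no two of which are separated by the same set. In an $m$-vertex graph, a fooling set has size at most $(m+1)^2$ by a rank argument \cite{DHS}. No polynomial bound survives if a set may separate logarithmically many pairs.

\begin{corollary}[Relaxed Fooling Sets]\label{cor:cis}
For every $\varepsilon\in(0,1)$ and all large $N$, there is a graph on at most $N^\varepsilon$ vertices with a list of $N$ disjoint pairs $(Q,I)$, such that every vertex set separates at most $2^{O(1/\varepsilon)}\log N$ of the pairs.
\end{corollary}

\subsection{Application: Ramsey Graphs of Low Rank}\label{sec:rank}

Let $\rank(G)$ be the real rank of the adjacency matrix. Motivated by the log-rank conjecture, Beniamini, Linial and Shraibman \cite{BLS} looked for graphs in which both $\alpha(G)$ and $\rank(G)$ are small. (They state their results for the complement.) They obtained rank about $N^{2/3}$ with $\alpha(G)=O(\log N)$, and rank $N^{1-\Omega(1)}$ with $\alpha(G)\le41$. See \cite{LWZ} for recent work on the case $\alpha(G)=2$. In the logarithmic regime, and also for a large constant bound on $\alpha(G)$, the exponent can be made arbitrarily small.

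\begin{corollary}[Rank]\label{cor:rank}
Let $C$ and $k$ be large enough constants. For all large $N$, there are
\begin{enumerate}
\item[(a)] an $N$-vertex $C$-Ramsey graph of rank $N^{O(1/\log C)}$, and
\item[(b)] an $N$-vertex graph with independence number at most $k$ and rank $N^{O(1/\log k)}$.
\end{enumerate}
\end{corollary}

Part (b) is a plain tensoring argument, which could also be run on earlier separations. Tensoring preserves neither small cliques nor small biclique partitions, so it does not help with Theorem~\ref{thm:main}.

\section{Overview of Techniques}

\paragraph{From Density to Ramsey Graphs.} Suppose that every set containing a $\delta$ fraction of the vertices has density at least $\rho$, in a graph and in its complement. Then $\delta^{-1/3}$ random vertices span an $O(1/\rho)$-Ramsey graph. This follows from the counting method of Kleitman and Winston \cite{KW}, used in the manner of Alon and R\"odl \cite{AR}. To refute Alon-Saks-Seymour, it is enough that every large set contains one edge. We need it to contain a \emph{constant} fraction of edges and of non-edges, even though $\delta$ is an arbitrarily large power of $1/\bp$.

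\paragraph{A Tournament.} In the unambiguous DNF of \cite{Pab}, every two buckets hold a race, and a term certifies that one bucket has won all its races in a short total time. Ambainis, Iraids and Kokainis \cite{AIK} make this tournament view explicit; it is related to the sink function of \cite{CMS}. We keep this outer structure. A vertex of $H$ has one coordinate for each pair among $n$ players. Two vertices determine the outcome of every game, and they are adjacent if some player quickly wins all of its games. There is at most one such player, which gives the biclique partition.

Each game involves just two players. So a vertex set that lacks $\ell n^2/7$ bits of entropy lacks only $O(\ell n)$ bits on the games of some player. It remains to design a game that costs $O(\ell)$ bits on average, such that a loss of $\ell n$ bits cannot push any pattern of $n$ outcomes below probability $2^{-O(n)}$.

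\paragraph{The Deck Gadget.} A gadget with $O(\ell)$-bit inputs is of little use here, since the allowed loss pays for fixing many inputs completely. Instead, each input is a deck of cards, and each card has an $\ell$-bit address and a table of $2^\ell$ cells. Two decks are compared at the first card where their addresses differ. Each side looks up the cell named by the \emph{other} side's address, and the inner product of the two cells decides the game. Intuitively, fixing an address only postpones the decision, and fixing a cell affects only the opponents that hold one particular address.

Lifting arguments usually pass to one subset on which some coordinates are fixed and the others are dense \cite{GLMWZ}. That subset can have measure $2^{-\Omega(\ell n)}$, which is too small for us. We therefore split the distribution into many such pieces, as in \cite{GPW}, and keep a $2^{-O(n)}$ fraction of them that never look up each other's fixed cells. On their union, we show that the matrix of favorable pairs dominates the all-ones matrix in the semidefinite order, once we give extra weight to pairs that have equal cells. The extra weight has a bounded moment, so H\"older's inequality removes it.

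\section{The Deck Gadget}\label{sec:gadget}

Fix integers $n\ge3$ and $\ell\ge6$, and put $L=2^\ell$ and $T=8n$. A \emph{card} is a pair $(a,\phi)$, with an \emph{address} $a\in[L]$ and a \emph{table} $\phi:[L]\to\F_2^{12\ell}$. A \emph{deck} is a sequence of $T$ cards. Let $\Omega$ be the set of decks.

For $x,y\in\Omega$, the \emph{depth} $\tau(x,y)$ is the first index at which the cards of $x$ and $y$ have different addresses. If these cards are $(a,\phi)$ and $(a',\phi')$, we set
\[
 g(x,y)=(-1)^{\langle \phi(a'),\,\phi'(a)\rangle}.
\]
If all addresses agree, we set $\tau(x,y)=T+1$ and $g(x,y)=0$. Both $\tau$ and $g$ are symmetric.

\begin{theorem}[All Outcomes Are Likely]\label{thm:gadget}
Let $1\le d\le n$, and let $\nu$ be a distribution on $\Omega^d$ with $\nu(x)\le L^n/|\Omega|^d$ for all $x$. Let $x,y$ be independent samples from $\nu$. For every $\sigma\in\{\pm1\}^d$,
\[
 \Pr\Big[\,g(x_j,y_j)=\sigma_j\text{ for all }j\in[d],\ \text{ and }\ \sum_{j=1}^d\tau(x_j,y_j)\le T\,\Big]\ \ge\ 2^{-25n}.
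\]
\end{theorem}

The proof takes up the rest of this section.

\subsection{Splitting the Distribution into Pieces}

For $x\in\Omega^d$, let $a_{j,t}(x)$ be the address of card $t$ in deck $j$. A \emph{cell} is a triple $(j,t,c)\in[d]\times[T]\times[L]$. Its \emph{content} in $x$ is the value at $c$ of the table of that card. The cells $(j,t,a_{j,t}(x))$ are the \emph{home cells} of $x$. A game against $x$ can read only these cells of the opponent.

A \emph{frame} is a pair $F=(p,S)$, where $p\in\{0,\dots,T\}^d$ and $S$ is a set of cells $(j,t,c)$ with $t\le p_j$. Write $|p|=\sum_jp_j$. The restriction $x|_F$ lists the addresses $a_{j,t}(x)$ with $t\le p_j$, and the contents of the cells in $S$. The \emph{weight} of the frame is
\[
 w(F)=8^{-|p|}L^{-11|S|}.
\]

Start with $R=\Omega^d$. While $\nu(R)\ge1/2$, choose a frame $F$ and a value $z$ that maximize
\[
 \nu(\{x\in R: x|_F=z\})\,/\,w(F).
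\]
Declare $P=\{x\in R:x|_F=z\}$ to be a \emph{piece} with frame $F$, and remove it from $R$. Comparing with the empty frame gives $\nu(P)\ge w(F)/2>0$. Hence the process ends, with disjoint pieces of total mass more than $1/2$.

Let $P$ be a piece with frame $F=(p,S)$. By maximality, for every frame $F'$ and value $z'$,
\begin{equation}\label{eq:dense}
 \Pr_{x\sim\nu}\big[\,x|_{F'}=z'\ \big|\ x\in P\,\big]\le \frac{w(F')}{w(F)}.
\end{equation}
The assumption on $\nu$ gives $\nu(P)\le L^{n-|p|-12|S|}$. Together with $\nu(P)\ge w(F)/2$, this yields $(L/8)^{|p|}L^{|S|}\le 2L^n$. Since $L/8\ge\sqrt L$, we get $|p|+|S|\le 2n+2/\ell$, and so
\begin{equation}\label{eq:small}
 |p|+|S|\le 2n.
\end{equation}

\subsection{Choosing Compatible Pieces}

At most $\binom{2n+d}{d}\le2^{3n}$ vectors $p$ satisfy $|p|\le 2n$. Fix one for which the pieces with a frame of the form $(p,\cdot)$ have total mass at least $2^{-3n-1}$, and discard all other pieces.

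We now use a random split, as in Hansel's argument on biclique covers \cite{Han}. Let $Z$ be a random set of cells. It contains every cell $(j,t,c)$ with $t>p_j$, and each other cell independently with probability $1/2$. Consider a piece with frame $(p,S)$. All its members have the same set $A$ of home cells with $t\le p_j$, and $|A|=|p|$. \emph{Accept} the piece if
\[
 A\subseteq Z\qquad\text{and}\qquad (S\setminus A)\cap Z=\emptyset .
\]
By \eqref{eq:small}, this has probability at least $2^{-2n}$. So we can fix $Z$ such that the union $U$ of the accepted pieces satisfies
\begin{equation}\label{eq:mass}
 \nu(U)\ge 2^{-5n-1}.
\end{equation}
Let $\pi$ be $\nu$ conditioned on $U$. Acceptance guarantees two properties.
\begin{enumerate}
\item[(P1)] All home cells of every $x\in U$ lie in $Z$.
\item[(P2)] If $x$ lies in an accepted piece with frame $(p,S)$, then every cell of $S\cap Z$ is a home cell of $x$.
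\end{enumerate}

\subsection{A Semidefinite Inequality}

For $x,y\in U$, call a cell $(j,t,c)$ \emph{matched} if it lies in $Z$, satisfies $t<\tau(x_j,y_j)$, is not a home cell of $x$, and has the same content in $x$ and $y$. Let $M(x,y)$ be the set of matched cells. Let $\mathcal E$ be the event that $g(x_j,y_j)\ne-\sigma_j$ for all $j$.

\begin{lemma}[Weighted Count]\label{lem:psd}
For independent $x,y\sim\pi$, we have $\E\big[\Ind_{\mathcal E}\cdot(1+L^6)^{|M(x,y)|}\big]\ge2^{-n}$.
\end{lemma}

\begin{proof}
We work with symmetric matrices indexed by $U$. Let $J$ be the all-ones matrix, and let $\circ$ be the entrywise product. By the Schur product theorem, $\circ$ preserves positive semidefiniteness.

Fix $(j,t)$, and let $Z_{j,t}=\{c:(j,t,c)\in Z\}$. If $x$ and $y$ hold the cards $(a,\phi)$ and $(a',\phi')$ at $(j,t)$, define
\begin{align*}
 D_{j,t}(x,y)&=\Ind[a=a'],\\
 W_{j,t}(x,y)&=\Ind[a\ne a']\cdot(-1)^{\langle\phi(a'),\phi'(a)\rangle},\\
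 Y_{j,t}(x,y)&=\Ind[a=a']\cdot\big|\{c\in Z_{j,t}\setminus\{a\}:\phi(c)=\phi'(c)\}\big|.
\end{align*}
The matrix $D_{j,t}$ consists of all-ones diagonal blocks, so $D_{j,t}\succeq0$. We claim that
\begin{equation}\label{eq:local}
 Y_{j,t}\succeq0\qquad\text{and}\qquad L^6Y_{j,t}\pm W_{j,t}\succeq0 .
\end{equation}
Take $f\in\mathbb R^U$. For distinct $a,c\in Z_{j,t}$ and $v\in\F_2^{12\ell}$, let $f_{a,c}(v)$ be the sum of $f(x)$ over those $x\in U$ whose card at $(j,t)$ has address $a$ and table value $\phi(c)=v$. By (P1), every address that occurs lies in $Z_{j,t}$. Summing over ordered pairs of distinct $a,c\in Z_{j,t}$, we therefore have
\[
 f^\top Y_{j,t}f=\sum_{a\ne c}\|f_{a,c}\|_2^2,\qquad
 f^\top W_{j,t}f=\sum_{a\ne c}f_{a,c}^\top\,\mathsf H\,f_{c,a},
\]
where $\mathsf H(v,v')=(-1)^{\langle v,v'\rangle}$. This Hadamard matrix has order $L^{12}$, and hence operator norm $L^6$. Thus
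\[
 |f^\top W_{j,t}f|\le L^6\sum_{a\ne c}\|f_{a,c}\|_2\|f_{c,a}\|_2\le L^6 f^\top Y_{j,t}f,
\]
which proves \eqref{eq:local}.

Now put $K_{j,T+1}=J$, and for $t=T,\dots,1$ define
\[
 K_{j,t}=J-D_{j,t}+\sigma_jW_{j,t}+(D_{j,t}+L^6Y_{j,t})\circ K_{j,t+1}.
\]
Rearranging gives
\[
 K_{j,t}-J=(L^6Y_{j,t}+\sigma_jW_{j,t})+(D_{j,t}+L^6Y_{j,t})\circ(K_{j,t+1}-J).
\]
By \eqref{eq:local} and downward induction, $K_{j,1}-J\succeq0$. Let $K=K_{1,1}\circ\dots\circ K_{d,1}$. Write each factor as $J+(K_{j,1}-J)$ and expand. This shows that $K-J\succeq0$, and so
\[
 \E[K(x,y)]=\pi^\top K\pi\ge\pi^\top J\pi=1 .
\]
On the other hand, unrolling the recursion gives
\[
 K_{j,1}(x,y)=\big(1+\sigma_jg(x_j,y_j)\big)\prod_{t<\tau(x_j,y_j)}\big(1+L^6Y_{j,t}(x,y)\big).
\]
The first factor lies in $[0,2]$, and it vanishes if $g(x_j,y_j)=-\sigma_j$. For $t<\tau(x_j,y_j)$, the integer $Y_{j,t}(x,y)$ counts the matched cells at $(j,t)$. Since $1+L^6m\le(1+L^6)^m$ for integers $m\ge0$, we obtain $K(x,y)\le2^n\,\Ind_{\mathcal E}\,(1+L^6)^{|M(x,y)|}$. The lemma follows.
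\end{proof}

\subsection{Bounding the Matched Cells}

\begin{lemma}[Moment Bound]\label{lem:moment}
For independent $x,y\sim\pi$, we have $\E\big[L^{10|M(x,y)|}\big]\le2^{5n}$.
\end{lemma}

\begin{proof}
It suffices to prove the bound for a fixed $y\in U$, with $x$ drawn from $\nu$ conditioned on a fixed accepted piece $P$. Let $(p,S)$ be the frame of $P$. Put $q(x,y)=(\tau(x_j,y_j)-1)_{j\in[d]}$. Then $(q(x,y),M(x,y))$ is a frame on which $x$ and $y$ agree.

Fix a value $(q,M)$ that this frame takes for some $x\in P$. The set $M$ lies in $Z$ and contains no home cell of that $x$. So $M\cap S=\emptyset$ by (P2). All $x\in P$ that give the value $(q,M)$ agree with one another on $(p,S)$, and agree with $y$ on $(q,M)$. Hence they have a common restriction to the frame $(\max(p,q),S\cup M)$, where the maximum is coordinatewise. By \eqref{eq:dense}, the value $(q,M)$ has probability at most
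\[
 L^{-11|M|}\prod_{j=1}^d8^{-\max(q_j-p_j,\,0)}.
\]
For a given $q$, the set $M$ is chosen among $L|q|$ cells, so $\sum_ML^{-|M|}\le(1+1/L)^{L|q|}\le3^{|q|}$. Therefore
\[
 \E\big[L^{10|M(x,y)|}\big]\le\prod_{j=1}^d\ \sum_{i\ge0}3^i\,8^{-\max(i-p_j,\,0)}
 \le\prod_{j=1}^d3^{p_j}\Big(\frac32+\frac35\Big)\le3^{|p|+d}.
\]
By \eqref{eq:small}, this is at most $3^{3n}\le2^{5n}$.
\end{proof}

\subsection{Concluding the Proof of Theorem~\ref{thm:gadget}}

Note that $(1+L^6)^{3/2}\le L^{10}$. Lemma~\ref{lem:psd}, H\"older's inequality and Lemma~\ref{lem:moment} give
\[
 2^{-n}\le \Pr_{\pi\times\pi}[\mathcal E]^{1/3}\cdot\E\big[L^{10|M(x,y)|}\big]^{2/3}\le\Pr_{\pi\times\pi}[\mathcal E]^{1/3}\cdot2^{10n/3}.
\]
So $\Pr_{\pi\times\pi}[\mathcal E]\ge2^{-13n}$. By \eqref{eq:mass}, $\Pr_{\nu\times\nu}[\mathcal E]\ge2^{-23n-2}\ge2^{-24n}$.

Next, suppose that $\sum_j\tau(x_j,y_j)>T=8n$. Then $\sum_j(\tau(x_j,y_j)-1)>7n$, so $x$ and $y$ agree on some frame $(q,\emptyset)$ with $|q|=7n$. There are at most $\binom{7n+d}{d}\le2^{8n}$ such frames. For each of them and each fixed $y$, agreement has probability at most $L^{n-7n}\le2^{-36n}$ over $x\sim\nu$. Thus the total depth exceeds $T$ with probability at most $2^{-28n}$.

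If the total depth is at most $T$, then no $g(x_j,y_j)$ is zero, and $\mathcal E$ says that $g(x_j,y_j)=\sigma_j$ for all $j$. The probability in the theorem is therefore at least $2^{-24n}-2^{-28n}\ge2^{-25n}$. \qed

\section{Robustly Dense Graphs}\label{sec:robust}

This section proves Theorem~\ref{thm:robust}. We keep the notation of Section~\ref{sec:gadget}, with $n$ odd.

\paragraph{The graph.} The \emph{players} are the elements of $\Z_n=\{0,\dots,n-1\}$, and a \emph{game} is an unordered pair of distinct players. A vertex $x\in V$ assigns a deck $x_e\in\Omega$ to each game $e$. Counting only addresses, $|V|\ge L^{T\binom n2}\ge2^{8\ell n^2}$.

Given $x,y\in V$, the game $e=\{i,i'\}$ with $i<i'$ is won by $i$ if $g(x_e,y_e)=1$, by $i'$ if $g(x_e,y_e)=-1$, and by nobody otherwise. We join $x$ and $y$ in $H$ if there is a player $i$ such that
\[
 i\text{ wins every game }e\ni i\qquad\text{and}\qquad\sum_{e\ni i}\tau(x_e,y_e)\le T .
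\]
We call $i$ the \emph{champion}. The champion is unique, because two players cannot both win their common game. The relation is symmetric, and it has no loops because $g(x_e,x_e)=0$.

\paragraph{The biclique partition.} The \emph{transcript} of an ordered adjacent pair $(x,y)$ consists of the champion $i$, the depths $\tau_e=\tau(x_e,y_e)$ for $e\ni i$, and a \emph{view} of each of $x$ and $y$. For every $e\ni i$, a view records the first $\tau_e$ addresses of deck $e$, and the content of the cell that this deck contributes to the inner product.

The transcript determines which cells these are, since each is named by the last address in the other view of that deck. Let $A$ and $B$ be the sets of vertices consistent with the first and the second view. Every pair in $A\times B$ is adjacent and has this transcript, and no other pair has it. The sets $A$ and $B$ are disjoint, as $H$ has no loops. Exchanging the two views gives the transcript of $B\times A$. So the bicliques $\{A,B\}$ partition the edges of $H$.

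There are $\binom{T}{n-1}\le2^T$ choices of depths, and then at most $L^{T}L^{12n}$ choices for each view. Hence
\[
 \bp(H)\le n\,2^{8n}L^{40n}\le L^{42n}.
\]

\paragraph{Finding a high-entropy projection.} Fix $X\subseteq V$ with $|X|\ge L^{-n^2/7}|V|$. For a set $\Gamma$ of games, write $x_\Gamma=(x_e)_{e\in\Gamma}$.

\begin{claim}\label{claim:projection}
Let $s\in\{n-1,n\}$, and let $\Gamma_1,\dots,\Gamma_s$ be sets of games such that each game lies in $\Gamma_k$ for exactly two indices $k$. Then there are $k\in[s]$ and $X'\subseteq X$ with $|X'|\ge|X|/(2n)$ such that, for uniform $x\in X'$, every value of $x_{\Gamma_k}$ has probability at most $L^n/|\Omega|^{|\Gamma_k|}$.
\end{claim}

\begin{proof}
Call a value of $x_{\Gamma_k}$ \emph{heavy} if its probability for uniform $x\in X$ exceeds $L^{n/2}/|\Omega|^{|\Gamma_k|}$. There are at most $L^{-n/2}|\Omega|^{|\Gamma_k|}$ heavy values. Let $X_0$ be the set of $x\in X$ all of whose $s$ projections are heavy.

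Shearer's product theorem \cite{CGFS} says that if every coordinate is covered twice, then the square of the size of a set is at most the product of the sizes of its projections. So $|X_0|^2\le L^{-sn/2}|V|^2$, and
\[
 |X_0|\le L^{-n(n-1)/4}|V|\le L^{-n^2/6}|V|\le L^{-n^2/42}|X|\le|X|/2 .
\]
Here we used $n\ge3$ and $\ell n^2\ge54$. Hence, for some $k$, the set $X'$ of those $x\in X$ for which $x_{\Gamma_k}$ is not heavy has size at least $|X|/(2n)$. For uniform $x\in X'$, every value of $x_{\Gamma_k}$ has probability at most $2nL^{n/2}/|\Omega|^{|\Gamma_k|}$. Finally, $2n\le L^{n/2}$.
\end{proof}

Suppose also that $1\le|\Gamma_k|\le n$ for all $k$. Then Theorem~\ref{thm:gadget} applies to the projection given by the claim. For any prescribed winners of the games in $\Gamma_k$, at least
\begin{equation}\label{eq:pairs}
 2^{-25n}|X'|^2\ge2^{-25n}(2n)^{-2}|X|^2\ge2^{-27n}|X|^2
\end{equation}
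ordered pairs in $X$ produce these winners, with total depth at most $T$ on $\Gamma_k$.

\paragraph{Many edges.} Apply this to the $n$ sets $\{e:e\ni i\}$, one for each player $i$. For the set given by the claim, prescribe that its player wins every game. All pairs counted in \eqref{eq:pairs} are then adjacent.

\paragraph{Many non-edges.} Apply it instead to $\Gamma_k=\{\{i,i+k\}:i\in\Z_n\}$, for $k=1,\dots,n-1$. Since $n$ is odd, these $n$ games are distinct, and $\{i,i'\}$ lies in $\Gamma_k$ exactly for the two indices $k=\pm(i-i')$. Prescribe that $i+k$ beats $i$, for all $i$. Then every player loses a game, so there is no champion. The pairs counted in \eqref{eq:pairs} are thus non-adjacent, and their vertices are distinct because some game has a winner. This proves Theorem~\ref{thm:robust}. \qed

\section{Sampling a Ramsey Graph}\label{sec:sampling}

We now deduce Theorem~\ref{thm:main}(a). Let $H$ be the graph of Theorem~\ref{thm:robust}, and put
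\[
 \delta=2^{-\ell n^2/7},\qquad\rho=2^{-27n},\qquad r=\lceil\rho^{-1}\ln(1/\delta)\rceil .
\]

\begin{lemma}[Few Homogeneous Tuples]\label{lem:sample}
The probability that $2r$ independent uniform vertices span no edge of $H$ is at most $(8\delta)^r$. The same holds for the complement of $H$.
\end{lemma}

\begin{proof}
We follow \cite{KW}. Given $I\subseteq V$, start with $X=V$ and $S=\emptyset$. While $|X|\ge\delta|V|$, take a vertex $v$ of maximum degree in $H[X]$, breaking ties by a fixed order. If $v\notin I$, delete $v$ from $X$. If $v\in I$, add $v$ to $S$, and delete $v$ and its neighbors from $X$. Let $X(I)$ be the final set $X$, so that $|X(I)|<\delta|V|$.

By Theorem~\ref{thm:robust}, each addition to $S$ multiplies $|X|$ by at most $1-\rho$. Hence $|S|\le r$. The procedure runs identically on $S$ and on $I$, so $X(S)=X(I)$. If $I$ is independent, then $I\subseteq S\cup X(S)$. Moreover, $r\le2^{27n}\ell n^2\le2^{3\ell n^2}\le\delta|V|$. So every set $S$ of at most $r$ vertices has $|S\cup X(S)|\le2\delta|V|$.

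If the $2r$ samples span no edge, then at most $r$ of them form a set $S$ such that all the others lie in $S\cup X(S)$. There are at most $4^r$ choices for the indices that form $S$. For each choice, the remaining samples number at least $r$, and they all lie in $S\cup X(S)$ with probability at most $(2\delta)^r$. The argument for the complement is identical.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $n$ be the largest odd integer with $2^{30n}\le C$. Then $n\ge3$, $n\ge(\log C)/50$ and $n^2\le\log N$. Let $\ell=\lceil21\log N/n^2\rceil$. Then $\ell\ge6$ and
\[
 21\log N\le\ell n^2\le22\log N .
\]
It follows that $\delta\le N^{-3}$, and that $2r\le5\cdot2^{27n}\log N\le C\log N$.

Sample $v_1,\dots,v_N\in V$ independently and uniformly. Let $G$ be the graph on $[N]$ in which $i$ and $i'$ are adjacent when $v_iv_{i'}\in E(H)$. By Lemma~\ref{lem:sample}, $G$ has a clique or an independent set of size $2r$ with probability at most
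\[
 2N^{2r}(8\delta)^r\le2(8/N)^r<1 .
\]
So some outcome $G$ is $C$-Ramsey. The preimages of the bicliques of $H$ partition its edges. Therefore
\[
 \log\bp(G)\le42\ell n\le\frac{42\cdot22\log N}{n}=O\Big(\frac{\log N}{\log C}\Big).\qedhere
\]
\end{proof}

\begin{remark}[Bounded Independence Number]
The lower bound in Theorem~\ref{thm:main}(b) uses the absence of large cliques. We do not know what happens when cliques are unrestricted. In particular, is there for each $\varepsilon>0$ a constant $k$ for which arbitrarily large graphs have $\alpha(G)\le k$ and $\bp(G)\le N^\varepsilon$? Corollary~\ref{cor:rank}(b) shows that the rank alone cannot rule this out.
\end{remark}

\appendix

\section{Optimality of the Exponent}

We prove Theorem~\ref{thm:main}(b). The idea of halving the clique number is familiar from piercing bounds for boxes \cite{FK}.

Let $G$ be an $N$-vertex $C$-Ramsey graph whose edges are covered by $m$ bicliques, and put $k=C\log N$. The assumptions on $C$ imply $\log N\ge8100$ and $2k\le\sqrt N$. In particular, $m\ge1$.

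\begin{claim}\label{claim:halve}
Every vertex set $X$ with $|X|\ge2k$ has a subset $X'$ with $|X'|\ge|X|/(2m)$ and $\omega(G[X'])\le\omega(G[X])/2$.
\end{claim}

\begin{proof}
For each biclique $\{A,B\}$, the sets $A\cap X$ and $B\cap X$ are completely joined. So one of them has clique number at most $\omega(G[X])/2$; select it. Deleting the $m$ selected sets from $X$ destroys every edge, and hence leaves fewer than $k\le|X|/2$ vertices. Take $X'$ to be the largest selected set.
\end{proof}

Let $t=\lceil2\log C\rceil$, and suppose that $(2m)^t\le\sqrt N$. Applying the claim $t$ times gives a set $X$ with $|X|\ge\sqrt N$ and clique number $w\le k/2^t\le(\log N)/C$. Its independence number $a$ is less than $k$. By the Erd\H{o}s-Szekeres bound \cite{ES},
\[
 |X|<\binom{a+w}{w}\le\Big(\frac{6k}{w}\Big)^w\le(6C^2)^{(\log N)/C}<\sqrt N,
\]
where we used that $(6k/w)^w$ is increasing for $0<w\le k$. This is a contradiction. Hence $2m>N^{1/(2t)}\ge N^{1/(5\log C)}$. Since $\log N/\log C\ge90$, we conclude that $m\ge N^{1/(6\log C)}$. \qed

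\section{Proofs of Corollaries~\ref{cor:cis} and \ref{cor:rank}}

\begin{proof}[Proof of Corollary~\ref{cor:cis}]
We use the standard reduction from \cite{Yan,HS}. Take $G$ from Theorem~\ref{thm:main}(a), with $C=2^{O(1/\varepsilon)}$ and $2\bp(G)\le N^\varepsilon$. Each biclique $\{A,B\}$ of the partition gives two rectangles, $A\times B$ and $B\times A$, and all these rectangles are pairwise disjoint. They are the vertices of the new graph, and two of them are adjacent if their row sets intersect.

For $v\in V(G)$, let $Q_v$ be the set of rectangles that have $v$ as a row, and $I_v$ the set of those that have $v$ as a column. Then $Q_v$ is a clique, and $I_v$ is independent because the rectangles are disjoint. Also, $Q_u\cap I_v\ne\emptyset$ exactly when $uv\in E(G)$. So each pair $(Q_v,I_v)$ is disjoint. If one set separates the pairs of both $u$ and $v$, then $Q_u\cap I_v=\emptyset$, and so $uv\notin E(G)$. Thus every set separates at most $\alpha(G)<C\log N$ pairs.
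\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rank}]
A biclique has rank 2, so $\rank(G)\le2\bp(G)$. This gives (a).

For (b), let $n$ be the largest odd integer with $2^{30n}\le k$, and take $H$ with $\ell=6$. In the notation of Section~\ref{sec:sampling}, we have $2r\le2n^22^{27n}\le k$ and $8\delta\le2^{-n^2/2}$. Let $s=\lceil5\log N/n^2\rceil$. Sample $N$ points of $V^s$ independently and uniformly, and join two samples if they are adjacent in $H$ in some coordinate. By Lemma~\ref{lem:sample}, the resulting graph $G$ has an independent set of size $2r$ with probability at most $N^{2r}(8\delta)^{rs}<1$.

Write $A_G$ and $A_H$ for the adjacency matrices. The matrix $J-A_G$ is obtained from $(J-A_H)^{\otimes s}$ by selecting rows and columns, possibly with repetition. For large $N$, it follows that
\[
 \rank(G)\le1+(2\bp(H)+1)^s=2^{O(ns)}=N^{O(1/\log k)}.\qedhere
\]
\end{proof}

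\end{document}
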